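# The Optimal Slack of Fault Tolerance Certificates in The Continuous Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide neural network survives almost every random pattern of neuron crashes. Its safety depends on the rare patterns that it does not survive. How precisely can their effect be assessed in reasonable time? El-Mhamdi, Guerraoui, Kucharavy and Volodin proposed to escape NP-hardness by passing to a continuous limit, where the $k$-th derivatives of the output with respect to a layer of $n$ neurons are at most $D_k/n^k$. We determine how far this approach can go. Let neurons crash with probability $p$, and let the allowed failure probability be $\delta=e^{-In}$. Under their assumption, which bounds $D_1$ and $D_2$, the best polynomial-time certificate overstates the error by $(1+o(1))\,D_2\,p(1-p)\,I$ in the worst case, as $I\to0$, unless NP = RP. An algorithm attains this value with $O(n)$ forward passes. We also find the sharp constant for every higher order of smoothness. The overstatement can be made arbitrarily small exactly when $\sum_k D_k/D_{k+1}=\infty$, the Denjoy–Carleman condition for quasi-analyticity.

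## 1 Introduction

Hardware that implements each neuron as a physical device has to cope with neurons that stop working. A network meant for such hardware should come with a *certificate*: a number $\varepsilon$ such that random crashes cause an error of $\varepsilon$ or more with probability at most $\delta$. The best possible certificate is a quantile of the error. We call the amount by which a certificate exceeds this quantile its *slack*.

**The continuous limit.** El-Mhamdi et al. [1] gave an NP-hardness argument for approximating the moments of the error. They then turned to networks that discretize a continuous network with bounded first and second derivatives. For these, a Taylor expansion gives the mean and the variance, and Chebyshev's inequality gives a certificate. To reach a small $\delta$ they use $O(\log 1/\delta)$ copies of the network. Thus $\delta$ is exponentially small in the number of neurons, and out of reach of direct sampling. Their hard instances do not satisfy the derivative bounds, which leaves open how much hardness remains in the continuous limit.

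**Research on certification.** Recent complexity results concern worst-case weight faults [2] and exact verification of ReLU networks with noisy parameters [3]. They do not treat the continuous limit. Yao [4] bounds the size needed to tolerate random edge failures, a question about the existence of a good network.

**Research on smooth and dense problems.** The scaling $D_k/n^k$ is that of dense optimization. For polynomials of constant degree, the maximum [5, 6] and the normalized free energy [7, 8] can be approximated to any additive constant in polynomial time. For functions whose gradients have low complexity, tails obey a variational formula [9, 10]. We make neither assumption. Ridge functions that are flat near the origin are a known obstacle to black-box approximation [11]. Kawamura et al. [12] relate smoothness to the cost of maximizing a function of one variable to many digits. Gevrey classes are tractable there, whereas here they are hard. The Denjoy–Carleman theorem has also been used for polynomial approximation in learning [13].

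**Contributions.** We prove that certification remains NP-hard, under randomized reductions, inside the continuous limit. We give an algorithm whose slack matches the lower bound in the leading constant for small $I$, and exactly for large $I$. Together these results identify the derivative bounds that remove the hardness. Finitely many bounded derivatives never do. As a special case, we obtain the exact approximation threshold for maximizing a smooth dense function, which extends [5] beyond polynomials.

The hardness proof hides a direction behind a list-decodable code, an idea that Dobzinski and Vondrák [14] introduced for submodular maximization. The new step is to make a smooth network compute the resulting function exactly at real arguments, so that the derivative bounds hold. The algorithm combines the energy increment of Frieze and Kannan [6] with Marton's coupling [15]. The new step is to use them to reach a point where the error is flat in the direction of a bad crash pattern.

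**Outline.** Section 2 gives the definitions. Section 3 states the lower bound, Section 4 gives the algorithm, and Section 5 compares the two. All proofs are in the supplementary material, whose auxiliary results are called Additional Propositions (AP).

## 2 Definitions of Certified Fault Tolerance

**Notations.** Inner products and norms are averages: $\langle a,b\rangle=\frac1n\sum_i a_ib_i$, $\|a\|_1=\frac1n\sum_i|a_i|$ and $\|a\|_2^2=\langle a,a\rangle$. The entrywise product is $\odot$. For $v\in[0,1]^n$, $P_v$ is the product measure on $\{0,1\}^n$ with mean $v$. We fix $p\in(0,1/2]$ and write $P=P_{(p,\dots,p)}$. Finally,
$$d(t)=t\log\frac tp+(1-t)\log\frac{1-t}{1-p},\qquad \bar d(v)=\frac1n\sum_i d(v_i).$$

**Definition 1 (Error function).** Fix a network with a scalar output, an input, and a layer of $n$ neurons. For $u\in\mathbb R^n$, let $F(u)$ be the change in the output when the activation of each neuron $i$ of that layer is multiplied by $1-u_i$. The error under random crashes is $F(\xi)$ with $\xi\sim P$. A *forward pass* is one evaluation of $F$.

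As in Theorem 1 of [1], crashes occur in one layer.

**Assumption 1 ($D$-smoothness).** The function $F$ is $C^\infty$, and for all $k\ge1$ and $u\in[0,1]^n$,
$$|\partial_{i_1}\cdots\partial_{i_k}F(u)|\le D_k/n^k .$$
The positive sequence $D$ is of one of two kinds. It has *order* $r\ge2$ if $D_k$ is finite exactly for $k\le r$. It has *infinite order* if all $D_k$ are finite and $D_{k+1}/D_k$ is nondecreasing. We call $D$ *quasi-analytic* if it has infinite order and $\sum_kD_k/D_{k+1}=\infty$.

Order 2 is the consequence of the continuous limit that is used in the proof of Theorem 1 of [1]. Section 5 discusses domains larger than the cube.

**Definition 2 (Certifier).** Fix $I>0$, and put
$$\delta=e^{-In},\qquad \varepsilon^*=\max\{\varepsilon: P(F\ge\varepsilon)>\delta\}.$$
A *certifier with slack $\gamma$* is a randomized algorithm that, for every $D$-smooth network, outputs $\hat\varepsilon\in(\varepsilon^*,\varepsilon^*+\gamma]$ with probability at least $2/3$.

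**Interpretation.** The fault tolerance condition $P(F\ge\varepsilon)\le\delta$ of [1] holds exactly when $\varepsilon>\varepsilon^*$. The median of $O(\log 1/\delta)$ runs reduces the certifier's own failure probability to $\delta$. Throughout, $p$, $I$ and $D$ are constants and $n$ grows.

**Definition 3 (Flat growth and radii).** For $0\le s\le t$, let
$$\Phi(s,t)=\sup\{\phi(s):\ \phi\in C^\infty((-\infty,t]),\ \phi=0\text{ on }(-\infty,0],\ |\phi^{(k)}|\le D_k\text{ for all }k\ge1\}.$$
Define
$$\rho_-=\max\Big\{\frac{p_1-p_0}2:\ p_0,p_1\in[0,1],\ d(p_0)+d(p_1)\le2I\Big\},\qquad \rho_+=\sup\ \mathbb E\big|U-\mathbb E[U|Z]\big|.$$
The last supremum is over finitely valued random pairs $(U,Z)$ with $U\in[0,1]$ and $\mathbb E\,d(U)\le I$. Put
$$\Gamma_-=\Phi(\rho_-,1/2),\qquad \Gamma_+=\Phi(\rho_+,\rho_+).$$

The radii measure how far an event of probability $\delta$ can push the crashes in an unknown direction. The function $\Phi$ measures how much the error can grow over that distance after a flat start.

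## 3 The Hardness of Certification in The Continuous Limit

In this section we show that no efficient certifier has slack below $\Gamma_-$. We allow the derivative bounds to hold on any fixed box $Q_B=[\frac12-B,\frac12+B]^n$. The cube is $Q_{1/2}$.

**Theorem 1.** *Let $B\ge1/2$ be rational and $0<\gamma<\Phi(\rho_-,B)$. There is a 1-Lipschitz activation $\varphi\in C^\infty$, depending only on $D$, such that the following holds for layered $\varphi$-networks that satisfy Assumption 1 on $Q_B$.*

*(a) Unless NP = RP, no certifier that is given the weights achieves slack $\gamma$ in polynomial time.*

*(b) A certifier with slack $\gamma$ that only queries $F$ and its derivatives at points of $Q_B$ needs $e^{\Omega(n)}$ queries for even $n$. This holds already for two hidden layers.*

For finite order, $\varphi$ can be any convex $C^\infty$ function that equals the ReLU outside $[-1,1]$.

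The proof of (a) turns a Boolean formula into a network. If the formula is unsatisfiable, no crash pattern has any effect. If it has a unique solution, then $F(u)=\psi(\langle a,u\rangle)$, where the sign vector $a$ encodes the solution and $\psi$ vanishes near zero. The reduction does not know $a$. The network needs $a$ only when $u$ is correlated with it, and then it can decode $a$ from $u$.

In these networks all crashing neurons compute the same function. Their outgoing weights are constant on consecutive blocks, and $n$ can be any fixed power of the number of blocks. This is the continuous limit by explicit duplication considered in [1].

## 4 An Algorithm with Matching Slack

The bounded differences inequality gives slack $D_1\sqrt{I/2}+o(1)$. We now show how to reach $\Gamma_+$, which is at most of order $I$ for small $I$.

**Theorem 2.** *For every $\eta>0$, Algorithm 1 with suitable constants is a certifier with slack $\Gamma_++4\eta$ for all large $n$. It uses $O(n)$ forward passes, all at crash patterns in $\{0,1\}^n$, and polynomial additional time.*

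Small $n$ can be handled by enumeration. The algorithm has integer parameters $K$, $s$ and $1/\theta$, which do not depend on $n$.

A *scenario* is a pair $(\Pi,v)$, where $\Pi$ is a partition of $[n]$ and $v\in\{0,\theta,\dots,1\}^n$ is constant on its blocks. Let $\nabla_iF(\zeta)$ be the value of $F$ with $\zeta_i$ set to 1 minus its value with $\zeta_i$ set to 0. To draw a *probe at $v$*, choose $k\in[K]$ and $j\in[n]^{k-1}$ uniformly, draw $\zeta\sim P_v$, and compute the vector
$$g_i=\frac{n^k}{D_k}\,\nabla_i\nabla_{j_1}\cdots\nabla_{j_{k-1}}F(\zeta),\qquad i\in[n].$$
A probe costs at most $2^Kn$ forward passes.

> **Algorithm 1.**
> **Data:** access to $F$, and the accuracy $\eta$. **Result:** a certificate $\hat\varepsilon$.
>
> 1. Create all scenarios of the trivial partition.
> 2. Repeat the following for $\theta^{-2}+1$ rounds. For each scenario $(\Pi,v)$ of the previous round, draw $s$ probes at $v$ and round their entries to multiples of $\theta$. Refine $\Pi$ by the level sets of the rounded probes, and create all scenarios of the refined partition.
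> 3. For each created scenario with $\bar d(v)\le(1+\eta/D_1)I$, evaluate $F$ at one sample from $P_v$. Let $V$ be the largest value, or 0 if there is none.
> 4. **Output** $V+\Gamma_++2\eta$.

## 5 The Optimal Slack

By Theorems 1 and 2, the best efficient slack lies between $\Gamma_-$ and $\Gamma_+$. We now compare these two numbers.

**Theorem 3.**

*(a) If $D$ has order $r$, then as $I\to0$,*
$$\Gamma_\pm=(1+o(1))\,\frac{D_r}{r!}\,\big(2p(1-p)I\big)^{r/2}.$$

*(b) If $D$ has order 2, then $\Gamma_+\le4\Gamma_-$ for all $p$ and $I$.*

*(c) If $I\ge\frac12\log\frac1{p(1-p)}$, then $\Gamma_-=\Gamma_+=\Phi(\frac12,\frac12)$ for every $D$.*

*(d) If $D$ is quasi-analytic, then $\Gamma_+=0$. Otherwise $\Gamma_->0$.*

**The assumption of El-Mhamdi et al.** For $r=2$, part (a) gives the optimal slack
$$(1+o(1))\,D_2\,p(1-p)\,\frac{\log(1/\delta)}n .$$

**Worst-case crashes.** If $I>\log(1/p)$, then $\varepsilon^*$ is the maximum of $F$ on $\{0,1\}^n$. Part (c) then gives the exact threshold for approximating this maximum additively. For order 2 with $D_1\ge D_2/2$, the threshold is $D_2/8$.

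**How much smoothness removes the hardness?** Part (d) gives the answer.

**Corollary 1.** *If $D$ is quasi-analytic, every positive slack is achievable with $O(n)$ forward passes. Otherwise some positive slack needs exponentially many forward passes, and achieving it from the weights is NP-hard under randomized reductions.*

For example, $D_{k+1}/D_k=k\log(k+1)$ is on the easy side, and $D_{k+1}/D_k=k\log^2(k+1)$ is on the hard side.

**The domain of the bounds.** The main text of [1] calls the derivatives globally bounded. Its formal assumption bounds them at activations produced by data, and its proof uses them on the cube. The conclusions about $\Gamma_-$ in (a) and (d) hold for $\Phi(\rho_-,B)$ with any fixed $B$, so no bounded domain helps. Bounds for *unbounded* activations do change the answer.

**Proposition 1.** *If the bounds of Assumption 1 for $k=1,2$ hold on all of $\mathbb R^n$, then every positive slack is achievable with $O(1)$ evaluations of $F$ and its gradient. The gradient is evaluated at points with coordinates of order $n$.*

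## 6 Conclusion

The continuous limit makes the moments of the error easy to approximate, but it does not do the same for the rare events that a certificate must cover. What remains hard is the amount by which a function with the given derivative bounds can grow from a flat start.

Some questions remain. For intermediate $I$ we have not closed the gap between $\Gamma_-$ and $\Gamma_+$. The constant in the $O(n)$ of Theorem 2 is very large, so the algorithm locates the threshold without being practical. The networks in Theorem 1(a) have polynomial depth, and only their crashing layer is required to satisfy the derivative bounds.

# Supplementary Material

## S1 Introduction

The sections follow those of the main text. Unless stated otherwise, $O(\cdot)$ and $o(1)$ refer to $n\to\infty$ and are uniform in $F$ and $v$. Besides standard inequalities, we use three published results.

- **Denjoy–Carleman theorem** [16]. Let $D$ be quasi-analytic. If $|\phi^{(k)}|\le D_k$ on a compact interval for all $k\ge1$, and $\phi$ vanishes with all its derivatives at one point, then $\phi=0$ on that interval.
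- **List decoding** [17]. For fixed $\alpha>0$ there are polynomial-time maps $\mathrm{Enc}:\{0,1\}^N\to\{\pm1\}^m$, with $m=\mathrm{poly}(N)$, and a polynomial-time decoder. Given $z\in\{\pm1\}^m$, it lists all $w$ with $\langle\mathrm{Enc}(w),z\rangle\ge\alpha/2$.
- **Unique solutions** [18]. If a randomized polynomial-time algorithm distinguishes unsatisfiable formulas from uniquely satisfiable ones with bounded error, then NP = RP.

## S2 Definitions of Certified Fault Tolerance

**Additional Proposition 1.** *Let $F$ be $D$-smooth and $v\in[0,1]^n$.*

*(a) $\mathbb E_{\zeta\sim P_v}|F(\zeta)-F(v)|=O(n^{-1/2})$.*

*(b) If $\kappa\ge0$ and $\bar d(v)\le(1+\kappa)I$, then $\varepsilon^*\ge F(v)-\kappa D_1-o(1)$.*

*Proof.* (a) One coordinate changes $F$ by at most $D_1/n$, so the Efron–Stein inequality gives $\operatorname{Var}F(\zeta)\le D_1^2/n$. Now replace $v_i$ by $\zeta_i$ one coordinate at a time. The linear Taylor term has mean zero, so each step changes the expectation by at most $D_2/n^2$.

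(b) Put $t=\min(1,\kappa+n^{-1/8})$ and $v'=(1-t)v+t(p,\dots,p)$. By convexity, $\bar d(v')\le(1-n^{-1/8})I$. Also $F(v')\ge F(v)-tD_1$. By (a), the set $A=\{F\ge F(v')-n^{-1/4}\}$ has $P_{v'}(A)=1-O(n^{-1/4})$. Data processing for relative entropy gives
$$P_{v'}(A)\log\frac1{P(A)}\le n\,\bar d(v')+\log2 .$$
Hence $P(A)>e^{-In}$ for large $n$, and so $\varepsilon^*\ge F(v')-n^{-1/4}$. ∎

**Additional Proposition 2.** *The radii $\rho_\pm$ are nondecreasing and concave in $I$, hence continuous for $I>0$. They satisfy $0<\rho_-\le\rho_+\le\min(\frac12,2\rho_-)$. Both equal $(1+o(1))\sqrt{2p(1-p)I}$ as $I\to0$.*

*Proof.* Monotonicity and positivity are clear. Concavity of $\rho_-$ follows from convexity of $d$. For $\rho_+$, mix two pairs and record the choice in $Z$.

Taking $U$ uniform on $\{p_0,p_1\}$ and $Z$ constant gives $\rho_-\le\rho_+$. Conditional variances are at most $1/4$, so $\rho_+\le1/2$. Let $U'$ be an independent copy of $U$ given $Z$. By Jensen's inequality,
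$$\mathbb E|U-\mathbb E[U|Z]|\le\mathbb E|U-U'|\le2\,\mathbb E\,\rho_-\Big(\frac{d(U)+d(U')}2\Big)\le2\rho_-(I).$$

Write $\sigma^2=p(1-p)$. Since $d(p\pm z)\sim z^2/(2\sigma^2)$ as $z\to0$, we have $\rho_-\ge(1-o(1))\sqrt{2\sigma^2I}$.

Conversely, fix $\kappa>0$. In a neighbourhood of $p$ we have $(t-p)^2\le2\sigma^2(1+\kappa)d(t)$. Outside it we have $|t-p|\le C\,d(t)$ for some constant $C$. Split $U-p=X+Y$ according to these two cases. Then
$$\mathbb E|U-\mathbb E[U|Z]|\le\sqrt{\mathbb EX^2}+2\,\mathbb E|Y|\le\sqrt{2\sigma^2(1+\kappa)I}+2CI .$$
Let $I\to0$ and then $\kappa\to0$. ∎

## S3 The Hardness of Certification in The Continuous Limit

Under the hypothesis of Theorem 1 we have $\Phi(\rho_-,B)>0$, so $D$ is not quasi-analytic. We first choose the activation, by the classical construction of bump functions [16].

**Additional Proposition 3.** *If $D$ is not quasi-analytic, there is a convex $\varphi\in C^\infty(\mathbb R)$ with $\varphi(z)=\max(z,0)$ for $|z|\ge1$ such that, for every $\lambda>0$,*
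$$\lambda^k\|\varphi^{(k)}\|_\infty/D_k\to0\quad\text{as }k\to\infty.\tag{1}$$

*Proof.* Take $\varphi(z)=\mathbb E\max(z-X,0)$, where $X$ has mean zero and a smooth density supported in $[-1,1]$. For finite order, (1) holds trivially.

For infinite order, choose positive $\omega_j\to\infty$ such that the numbers $\ell_j=\omega_jD_j/D_{j+1}$ sum to 2. Let $X$ be the sum of independent uniform variables on $[-\ell_j/2,\ell_j/2]$. Its density $\varphi''$ is the convolution of their densities. The $j$-th density is at most $1/\ell_j$, and its derivative is a measure of total mass $2/\ell_j$. Differentiating the first $k-2$ factors gives, for $k\ge2$,
$$\|\varphi^{(k)}\|_\infty\le\frac{2^{k-2}}{\ell_1\cdots\ell_{k-1}}=\frac{2^{k-2}D_k}{D_1\,\omega_1\cdots\omega_{k-1}} .$$
This proves smoothness and (1). ∎

Such a $\varphi$ is nondecreasing and 1-Lipschitz.

**Additional Proposition 4.** *Let $0<\gamma<\Phi(\rho_-,B)$. There are a rational $\tau>0$ and a finite sum $\psi(z)=\sum_jc_j\varphi(\lambda(z-t_j))$ with rational parameters such that:*

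- *$\psi=0$ on $(-\infty,\tau]$;*
- *$|\psi^{(k)}|\le D_k$ on $(-\infty,B]$ for all $k\ge1$;*
- *$\psi(\rho_-)>\gamma$.*

*Proof.* Take $\phi$ from Definition 3 with $\phi(\rho_-)>\gamma$. Multiply it by $1-\kappa$ and shift it to the right by $2\tau$. For small $\kappa,\tau>0$ we still have $\phi(\rho_-)>\gamma$. Now $\phi$ vanishes up to $2\tau$, and $|\phi^{(k)}|\le(1-\kappa)D_k$ up to $B+2\tau$.

For an integer $\lambda\ge1/\tau$ and $z\le B$, Taylor's formula gives
$$\mathbb E\,\phi(z-X/\lambda)=\frac1\lambda\int_{2\tau}^{B+2\tau}\phi''(t)\,\varphi(\lambda(z-t))\,dt .$$
The left side obeys the same derivative bounds as $\phi$. Fix $\lambda$ so large that it exceeds $\gamma$ at $\rho_-$.

Approximate the integral by Riemann sums with rational nodes and coefficients. Every term vanishes for $z\le\tau$. The sums $\sum_j|c_j|$ stay bounded, so by (1) the required derivative bounds hold for all $k>k_0$, where $k_0$ does not depend on the mesh. The derivatives of orders up to $k_0$ converge uniformly on $[0,B]$. A fine enough sum therefore has all three properties. ∎

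Call $a\in\{\pm1\}^n$ *balanced* if its entries sum to zero. Then $|\langle a,u\rangle|\le B$ on $Q_B$, so $u\mapsto\psi(\langle a,u\rangle)$ satisfies Assumption 1 on $Q_B$.

**Additional Proposition 5.** *Let $\chi$ be a formula in $N$ variables. There is $m=\mathrm{poly}(N)$ such that, for every multiple $n$ of $2m$, one can build in time $\mathrm{poly}(|\chi|,n)$ a layered $\varphi$-network with $n$ crashing neurons and the following properties.*

- *If $\chi$ is unsatisfiable, then $F=0$ on $Q_B$.*
- *If $\chi$ has exactly one solution, then $F(u)=\psi(\langle a,u\rangle)$ on $Q_B$ for a balanced $a$.*

*Proof.* Put $\alpha=\tau/B$, and take the code of Section S1 for this $\alpha$.

*The crashing layer.* The input is $x=1$, and all $n$ neurons compute $\varphi(x)=1$. The next layer thus receives the numbers $1-u_i$. Split the neurons into $2m$ consecutive blocks of equal size, and let $\bar u_j$ be the mean of $u$ on block $j$. The affine functions
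$$y_j=\frac{\bar u_j-\bar u_{m+j}}{2B},\qquad j\in[m],$$
lie in $[-1,1]$ on $Q_B$. If $\chi$ has the unique solution $w$, put $c=\mathrm{Enc}(w)$. Let $a$ equal $c_j$ on block $j$ and $-c_j$ on block $m+j$. Then $a$ is balanced and $\langle a,u\rangle=B\langle c,y\rangle$.

*Gates.* Define a step and a flag by
$$\mathrm{st}(z)=\tfrac12\big[\varphi(12z-5)-\varphi(12z-7)\big],\qquad \mathrm{fl}(z)=\mathrm{st}(2z)+\mathrm{st}(2-2z)-1 .$$
Both take values in $[0,1]$. The step is 0 for $z\le1/3$ and 1 for $z\ge2/3$. The flag is 1 on $[1/3,2/3]$ and 0 outside $(0,1)$.

The map $\mathrm{st}(2-z_1-z_2)$ is a NAND gate. So every Boolean circuit becomes a network that is exact on bits and has outputs in $[0,1]$ on inputs in $[0,1]$. Bounded values pass through layers by $z=\varphi(z+M)-M$ with $M$ large.

*The decoder.* Let $C$ be the following polynomial-size circuit on $z\in\{0,1\}^m$. It list-decodes $2z-1$ and tests $\chi$ on each candidate. If it finds a solution $w$, it outputs the bits $C_{j,e}=\mathbf 1[\mathrm{Enc}(w)_j=e]$ for $j\in[m]$ and $e=\pm1$. Otherwise it outputs zeros.

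Cut $[-1,1]$ into $R=\lceil2m/\alpha\rceil$ equal intervals. For each midpoint $t$ the network computes
$$q_{t,j}=\tfrac12+\tfrac R2(y_j-t),\qquad z_{t,j}=\mathrm{st}(q_{t,j}).$$
It then computes
$$o_{t,j,e}=\mathrm{st}\Big(C_{j,e}(z_t)-\sum_{i=1}^m\mathrm{fl}(q_{t,i})\Big),\qquad b_{j,e}=\mathrm{st}\Big(\sum_to_{t,j,e}\Big),$$
$$S=\frac1m\sum_{j,e}\varphi(e\,y_j+4b_{j,e}-2)-2,$$
and outputs $\psi(BS)$.

*The decoder never reports a wrong bit.* Suppose $o_{t,j,e}>0$. Then no $q_{t,i}$ lies in $[1/3,2/3]$. Hence $z_t$ is a Boolean vector and $C_{j,e}(z_t)=1$. Therefore $b_{j,e}>0$ implies that $\chi$ has a solution and $e=c_j$.

*The decoder succeeds when it is needed.* Suppose $\langle c,y\rangle\ge\alpha$. We have
$$\langle c,y\rangle=\frac12\int_{-1}^1\langle c,\operatorname{sign}(y-t)\rangle\,dt .$$
At most $m$ intervals contain some $y_j$ in their interior, and they contribute at most $m/R\le\alpha/2$. So the midpoint $t$ of some other interval satisfies $\langle c,\operatorname{sign}(y-t)\rangle\ge\alpha/2$. For this $t$, no $q_{t,i}$ lies in $(0,1)$. All flags vanish and $C$ finds $w$. Hence $b_{j,c_j}=1$ for all $j$.

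*The output.* Each summand of $S$ is nondecreasing in $b_{j,e}$. It equals 0 at $b_{j,e}=0$ and $e\,y_j+2$ at $b_{j,e}=1$.

If $\chi$ is unsatisfiable, then $S=-2$ and the output is 0. Otherwise $S\le\langle c,y\rangle$, with equality when $\langle c,y\rangle\ge\alpha$. When $\langle c,y\rangle<\alpha$, both $\psi(BS)$ and $\psi(\langle a,u\rangle)$ vanish. So the output is $\psi(\langle a,u\rangle)$ on all of $Q_B$. In both cases the output is 0 at $u=0$, so it equals $F$. ∎

**Proof of Theorem 1.** Increasing $\gamma$ slightly, we may assume that it is rational. If $F=0$, then $\varepsilon^*=0$, and a correct certifier outputs at most $\gamma$.

Suppose instead that $F(u)=\psi(\langle a,u\rangle)$ with $a$ balanced. Let $p_0,p_1$ attain $\rho_-$. Put $v_i=p_1$ where $a_i=1$, and $v_i=p_0$ elsewhere. Then $\bar d(v)\le I$ and $F(v)=\psi(\rho_-)>\gamma$. By AP1(b), $\varepsilon^*>\gamma$ for large $n$, so a correct certifier outputs more than $\gamma$.

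(a) By AP5, a polynomial-time certifier distinguishes unsatisfiable formulas from uniquely satisfiable ones. Hence NP = RP.

(b) Take $a=(c,-c)$ with $c$ uniform in $\{\pm1\}^{n/2}$. The function $\psi(\langle a,u\rangle)$ needs only the crashing layer and one layer for $\psi$. For a fixed $u\in Q_B$, Hoeffding's inequality gives
$$\Pr\big(\langle a,u\rangle\ge\tau\big)\le e^{-\alpha^2n/4}.$$
Outside this event, $F$ and all its derivatives vanish at $u$. A run with $q$ queries therefore differs from the run on $F=0$, with the same coins, with probability at most $q\,e^{-\alpha^2n/4}$. This probability must be at least $1/3$. ∎

## S4 An Algorithm with Matching Slack

A probe entry with repeated indices is 0, because $\nabla_i\nabla_i=0$. An entry with distinct indices is the average of $n^k\partial_i\partial_{j_1}\cdots\partial_{j_{k-1}}F/D_k$ over a $k$-dimensional face of the cube that contains $\zeta$. Hence probes lie in $[-1,1]^n$. The next two propositions use no other property of probes.

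Define the seminorm $\|h\|_v=\mathbb E|\langle g,h\rangle|$, where $g$ is a probe at $v$. Let $\xi_\Pi$ be the vector obtained by averaging $\xi$ on each block of $\Pi$. A scenario $(\Pi,v)$ *captures* $\xi$ if
$$\|\xi_\Pi-v\|_\infty\le\theta\quad\text{and}\quad\|\xi-v\|_v\le4\theta .$$
Choose $s$ so that $(\theta^{-2}+1)(1-\theta)^s\le0.1$. The number of created scenarios is then bounded in terms of $\theta$ alone.

**Additional Proposition 6.** *Each fixed $\xi\in\{0,1\}^n$ is captured by some created scenario with probability at least $0.9$.*

*Proof.* Follow the chain of scenarios in which $v$ is always $\xi_\Pi$ rounded down to multiples of $\theta$. Suppose that the current scenario does not capture $\xi$, so that $\|\xi-v\|_v>4\theta$.

Since $|\langle g,\xi-v\rangle|\le1$, each probe satisfies $|\langle g,\xi-v\rangle|\ge3\theta$ with probability at least $\theta$. Except with probability $(1-\theta)^s$, one of the $s$ probes does. Its rounding $\tilde g$ is constant on the blocks of the refined partition $\Pi'$. Hence
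$$\|\xi_{\Pi'}-\xi_\Pi\|_2\ge|\langle\tilde g,\xi_{\Pi'}-\xi_\Pi\rangle|=|\langle\tilde g,\xi-\xi_\Pi\rangle|\ge3\theta-\theta-\theta=\theta .$$
By orthogonality, $\|\xi_{\Pi'}\|_2^2\ge\|\xi_\Pi\|_2^2+\theta^2$. These norms lie in $[0,1]$, so this cannot happen in all $\theta^{-2}+1$ rounds. ∎

**Additional Proposition 7.** *Let $\omega$ be the modulus of continuity of $d$ on $[0,1]$. With probability at least $0.8$, some created scenario $(\Pi,v)$ has both of the following properties.*

*(a) $\bar d(v)\le I+\omega(\theta)+o(1)$.*

*(b) There is a random pair $(\xi,\zeta)$ such that $\zeta\sim P_v$, the scenario always captures $\xi$, $F(\xi)\ge\varepsilon^*$ always, and $\mathbb E\|\xi-\zeta\|_1\le\rho_++\theta+o(1)$.*

*Proof.* The set $\{F\ge\varepsilon^*\}$ has $P$-measure greater than $e^{-In}$. By AP6 and Markov's inequality, with probability at least $0.8$ at least half of this measure is captured. One scenario then captures a subset $A$ of it with
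$$J:=\frac1n\log\frac1{P(A)}\le I+O(1/n).$$

Let $u_i$ be the probability that $\xi_i=1$ given $\xi_1,\dots,\xi_{i-1}$, under $P(\cdot\mid A)$. Using independent uniform variables $X_i\in[0,1]$, put
$$\xi_i=\mathbf 1[X_i\le u_i],\qquad \zeta_i=\mathbf 1[X_i\le v_i].$$
Then $\xi\sim P(\cdot\mid A)$ and $\zeta\sim P_v$.

Let $\iota$ be an independent uniform index, let $U=u_\iota$, and let $Z$ be the block that contains $\iota$. The chain rule for relative entropy gives $\mathbb E\,d(U)=J$. Moreover, $\mathbb E[U|Z]$ is the value of $\mathbb E\,\xi_\Pi$ on the block $Z$, so it is within $\theta$ of $v_\iota$.

By Jensen's inequality, $\bar d(v)\le J+\omega(\theta)$. Also
$$\mathbb E\|\xi-\zeta\|_1=\mathbb E|U-v_\iota|\le\rho_+(J)+\theta .$$
The continuity and monotonicity in AP2 finish the proof. ∎

**Additional Proposition 8.** *Let $\rho,\eta>0$. There are $\beta>0$ and $K\ge1$, with $D_{K+1}<\infty$, for which the following holds. Suppose $f\in C^\infty[0,1]$ satisfies $f(0)=0$ and*
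$$|f^{(k)}(0)|\le\beta\quad(1\le k\le K),\qquad \|f^{(k)}\|_\infty\le D_k(\rho+\beta)^k\quad(k\ge1).$$
*Then $f(1)\le\Phi(\rho,\rho)+\eta$.*

*Proof.* Otherwise take a sequence of counterexamples with $\beta\to0$. Use $K=r-1$ for order $r$, and $K\to\infty$ for infinite order. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges to some $f$ with $f(1)\ge\Phi(\rho,\rho)+\eta$. Whenever $D_k<\infty$, the derivative $f^{(k-1)}$ exists, vanishes at 0, and is $D_k\rho^k$-Lipschitz.

Extend $z\mapsto f(z/\rho)$ by zero to the negative axis. Convolve it with a smooth probability density supported in $[0,\kappa]$. The result is admissible in the definition of $\Phi(\rho,\rho)$, and its value at $\rho$ tends to $f(1)$ as $\kappa\to0$. This is a contradiction. ∎

**Proof of Theorem 2.** Take $K$ and $\beta$ from AP8 for $\rho_+$ and $\eta$. Choose $\theta$ so small that
$$2\theta\le\beta,\qquad 5K\theta\max_{k\le K}D_k\le\beta,\qquad 2\omega(\theta)\le\eta I/D_1 .$$
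The algorithm draws $O(1)$ probes, which gives the stated cost. By AP1(a), with probability $1-o(1)$ every value computed in Step 3 is within $n^{-1/4}$ of the corresponding $F(v)$. Assume this, and assume that the scenario $(\Pi,v)$ of AP7 exists. Both hold with probability at least $0.8-o(1)$. By AP7(a), this scenario is used in Step 3.

*The output is not too large.* AP1(b), applied to every scenario used in Step 3, gives $V\le\varepsilon^*+\eta+o(1)$. So $\hat\varepsilon\le\varepsilon^*+\Gamma_++4\eta$ for large $n$.

*The output is a valid certificate.* For $k\le K$, let $T_k(\zeta)$ be the array with entries $n^k\partial_{i_1}\cdots\partial_{i_k}F(\zeta)/D_k\in[-1,1]$. Define
$$\bar T_k=\mathbb E_{\zeta\sim P_v}T_k(\zeta),\qquad N_k(h)=\mathbb E_{j\in[n]^{k-1}}\big|\langle\bar T_k(\cdot,j),h\rangle\big| .$$
Since $D_{k+1}<\infty$, changing one coordinate of $\zeta$ changes each entry of $T_k(\zeta)$ by $O(1/n)$. A probe entry with distinct indices is thus within $O(1/n)$ of the corresponding entry of $T_k(\zeta)$. Only a fraction $O(1/n)$ of the index tuples have a repetition. By Jensen's inequality,
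$$N_k(h)\le K\|h\|_v+O(1/n)\qquad\text{whenever }\|h\|_\infty\le1.\tag{2}$$

Call $\zeta$ *typical* if, for all $k\le K$, each of the following is at most $n^{-1/4}$:

- $|F(\zeta)-F(v)|$;
- the mean absolute entry of $T_k(\zeta)-\bar T_k$;
- $N_k(\zeta-v)$.

Each has expectation $O(n^{-1/2})$ under $P_v$. For the first this is AP1(a), and for the second it is the Efron–Stein inequality. For the third, each $\langle\bar T_k(\cdot,j),\zeta-v\rangle$ has mean zero and variance at most $1/n$.

So $\zeta$ is typical with probability $1-o(1)$. By AP7(b), there are then a captured $\xi$ with $F(\xi)\ge\varepsilon^*$ and a typical $\zeta$ with $\|\xi-\zeta\|_1\le\rho_++\beta$.

Put $h=\xi-\zeta$ and $f(t)=F(\zeta+th)-F(\zeta)$. Assumption 1 gives $|f^{(k)}|\le D_k\|h\|_1^k$ on $[0,1]$ for all $k$. For $k\le K$,
$$f^{(k)}(0)=D_k\,\mathbb E_j\big[h_{j_1}\cdots h_{j_{k-1}}\langle T_k(\zeta)(\cdot,j),h\rangle\big].$$
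Typicality, capture and (2) give
$$\frac{|f^{(k)}(0)|}{D_k}\le N_k(h)+n^{-1/4}\le N_k(\xi-v)+2n^{-1/4}\le4K\theta+o(1).$$
Thus AP8 applies for large $n$, and
$$\varepsilon^*\le F(\xi)\le F(\zeta)+\Gamma_++\eta\le V+\Gamma_++\eta+2n^{-1/4}<\hat\varepsilon .\qquad∎$$

## S5 The Optimal Slack

**Proof of Theorem 3.** (a) Taylor's formula gives $\Phi(s,t)\le D_rs^r/r!$. Conversely, take $\phi^{(r)}$ smooth, supported in $(0,s)$, with values in $[0,D_r]$, and close to $D_r$ in $L^1(0,s)$. The lower derivatives are at most $D_r\,s\,e^t$ on $[0,t]$. For bounded $t$ and small $s$ they obey their bounds, so $\Phi(s,t)=D_rs^r/r!$. Now apply AP2.

(b) For order 2, we have $\Phi(s,t)=\int_0^s\min(D_1,D_2z)\,dz$. The upper bound is immediate, and mollifying this function gives the lower bound. Doubling $s$ multiplies the integral by at most 4, and $\rho_+\le2\rho_-$.

(c) The choice $p_0=0$, $p_1=1$ is feasible, so $\rho_-=\rho_+=1/2$.

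(d) The first claim is the Denjoy–Carleman theorem. For the second, take $\phi(z)=c\,\varphi(2z/\rho_--1)$ with $\varphi$ from AP3. It vanishes for $z\le0$, and $\phi(\rho_-)=c$. By (1), it obeys all derivative bounds on $\mathbb R$ when $c>0$ is small. ∎

**Proof of Proposition 1.** We change the probes, using the exhaustive sampling idea of [5]. Fix a large integer $M$. Let the $Y_i$ be independent, equal to $n/M$ with probability $M/n$ and to 0 otherwise. A probe is now
$$g=\frac n{D_1}\operatorname{grad}F(Y\odot w),\qquad w\text{ uniform in }\{0,1/M,\dots,1\}^n .$$
It lies in $[-1,1]^n$, so AP6 and AP7 still hold.

For $w\in[0,1]^n$, put $\tilde F(w)=\mathbb E\,F(Y\odot w)$. Since $\mathbb EY_i=1$ and $\operatorname{Var}Y_i\le n/M$, replacing one coordinate at a time gives $|\tilde F-F|\le D_2/(2M)$. Next,
$$\partial_i\tilde F(w)=\mathbb E\big[\partial_iF(Y\odot w)\mid Y_i=n/M\big],$$
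which is within $D_2/(Mn)$ of $\mathbb E\,\partial_iF(Y\odot w)$. With $w_t=v+t(\xi-v)$, it follows that
$$F(\xi)-F(v)\le\int_0^1\mathbb E\,\big|\langle n\operatorname{grad}F(Y\odot w_t),\,\xi-v\rangle\big|\,dt+\frac{2D_2}M .$$

Rounding $w_t$ to multiples of $1/M$ changes the integrand by at most $D_2/M$. By Markov's inequality, the event that $Y$ has more than $M^2$ nonzero entries contributes at most $D_1/M$. Outside this event, a uniform $w$ agrees with the rounded $w_t$ on the support of $Y$ with probability at least $(M+1)^{-M^2}$. Therefore
$$F(\xi)-F(v)\le D_1(M+1)^{M^2}\,\|\xi-v\|_v+\frac{D_1+3D_2}M .$$

Choose $M$ and then $\theta$ so that the right side is at most $\eta$ for every captured $\xi$, and so that $2\omega(\theta)\le\eta I/D_1$. The scenario of AP7 is then used in Step 3 and satisfies $\varepsilon^*\le F(v)+\eta$. As in the proof of Theorem 2, the output $V+2\eta$ is a certificate with slack $4\eta$. ∎
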